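# The Sample Complexity of Learning a Deep Convolutional Neural Network from Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many samples are needed to learn a deep convolutional network with non-overlapping patches and one kernel per layer from Gaussian inputs. With $D$ kernels of length $d$, the network has $W=dD$ weights and $p=d^D$ inputs. Oymak and Soltanolkotabi showed that about $W\log D$ samples suffice when, among other conditions, the gain of the network is of constant order. We ask what the answer is for arbitrary kernels, when the labels are noisy or reduced to their signs. For ReLU it is $\Theta(W\log p)$ whenever $D\ge C\log\log p$. For leaky ReLU it is $\Theta(WD)$ once $d$ and $D$ exceed a constant. The lower bounds hold for every estimator and use only diffused kernels. The upper bounds make no assumption on the size of the weights.

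## 1 Introduction

A standard explanation for the data efficiency of convolutional neural networks (CNNs) is weight sharing: there are few weights, so few examples should determine them. For shallow CNNs with Gaussian inputs this is a theorem [2, 3].

Oymak and Soltanolkotabi [1] carried this picture to arbitrary depth. Their algorithm DeepTD approximately learns a planted non-overlapping CNN with $W$ weights and $D$ layers from about $W\log D$ Gaussian samples. The guarantee needs smooth activations and long, diffused kernels. It also degrades with the *CNN gain*, a product of $D$ average slopes that can be exponentially small. This leaves a basic question open. Is the number of weights the true sample complexity of the model, so that only the algorithm suffers from a small gain?

In this paper we show that it is not, and we find the correct order. For kernels of length $d$, noisy or binary labels and fixed accuracy, the result is as follows.

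| Activation | Number of samples | Range |
|---|---|---|
| Identity | $O(dD\log D)$, by the covering bound of [1] | all $d,D$ |
| Leaky ReLU | $\Theta(dD^2)$ | $d,D\ge C$ |
| ReLU | $\Theta(dD^2\log d)$ | $D\ge C\log\log (d^D)$ |

The lower bound $\Omega(dD^2)$ also holds for softplus, tanh and the other usual nonlinearities. Two observations drive the ReLU result. First, the upper layers can magnify a difference of size $d^{-cD}$ in a lower kernel until the two outputs are almost uncorrelated. A learner must therefore find about $D\log d$ bits of a typical weight before it can predict anything. Second, Gaussian inputs never resolve more than this order of bits per weight, however large or small the weights are.

## 2 Problem formulation and models

We use the model of [1] with a linear output unit.

- **Network.** The kernels are $k^{(\ell)}\in\mathbb R^{d_\ell}$ for $1\le\ell\le D$, with $D,d_\ell\ge2$. Put $p=\prod_\ell d_\ell$ and $W=\sum_\ell d_\ell$. Starting from $h^{(0)}=x\in\mathbb R^p$, let
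$$\bar h^{(\ell)}=\big(I\otimes k^{(\ell)T}\big)h^{(\ell-1)},\qquad h^{(\ell)}=\phi(\bar h^{(\ell)}),\qquad f(x)=\bar h^{(D)}.$$
- **Activations.** We call $\phi$ *admissible* if it is $1$-Lipschitz, not affine, and continuously differentiable outside a finite set. ReLU is $z_+=\max(z,0)$. Leaky ReLU is $\max(z,\beta z)$ with a fixed $\beta\in(0,1)$.
- **Diffuseness.** Write $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms. A kernel $k\in\mathbb R^d$ is *$\mu$-diffused* if $\sqrt d\,|k|_\infty\le\mu|k|$.
- **Data.** The inputs are i.i.d. $\mathcal N(0,I_p)$. The target lies in the class $\mathcal F$ of all networks with $\mathbb E f(x)^2\le1$. Every network enters $\mathcal F$ after rescaling its last kernel.

We consider two kinds of labels, each with its own loss. Here $\xi\sim\mathcal N(0,1)$ is independent noise, and $\operatorname{sgn}0=-1$.
$$\begin{aligned}
y&=f(x)+\xi, & \mathcal L_{\rm noisy}(f,g)&=\mathbb E\min\{(f-g)^2,1\},\\
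y&=\operatorname{sgn}f(x), & \mathcal L_{\rm sign}(f,g)&=\mathbb P(\operatorname{sgn}f\ne\operatorname{sgn}g).
\end{aligned}$$

**Definition 2.1 (Sample complexity).** $n_{\rm noisy}(\epsilon)$ is the least $n$ for which some estimator, given $n$ noisy samples from any $f\in\mathcal F$, has loss at most $\epsilon$ with probability at least $2/3$. We define $n_{\rm sign}(\epsilon)$ likewise. The estimator may output any function and use any amount of time.

For a random variable $X$ we write $\|X\|_s$ for its $L^s$ norm, $\operatorname{sd}X$ for its standard deviation, and $\operatorname{std}X=(X-\mathbb EX)/\operatorname{sd}X$. The standard normal distribution function is $\Phi$.

## 3 Construction: sums and gates

The units of a layer read disjoint inputs, so they are i.i.d. A layer is therefore an operation on independent copies of one random variable. Two networks run on the same input act in the same way on independent copies of a pair.

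Our hard ReLU networks alternate two operations. Let $q=\lfloor d/2\rfloor$, and define $\tau\ge0$ by $\Phi(\tau)^q=1/2$. Let $\kappa_t=(\mathbf 1_q,-t\mathbf 1_q)$, with a zero appended if $d$ is odd. This kernel is $\sqrt3$-diffused for every $t\ge1$.

**Sum of order $j$.** Take independent copies $H_i,\tilde H_i$ of a variable $H\ge0$. With $m=qd^j$, form
$$T=\sum_{i=1}^m(H_i-t\tilde H_i),\qquad S=\operatorname{std}T,$$
where $t\in[1,2]$ is chosen so that $\mathbb ET=-\tau\operatorname{sd}T$. ReLU is the identity on nonnegative numbers. So $j$ layers with the all-ones kernel, followed by the kernel $\kappa_t/\operatorname{sd}T$, produce the pre-activation $S-\tau$.

**Gate.** From independent copies of $S$ form
$$A=\sum_{i=1}^q(S_i-\tau)_+,\qquad b=\mathbf 1\{S_{q+1},\dots,S_{2q}\le\tau\},\qquad H=Ab.$$
This is the limit as $K\to\infty$ of one more ReLU layer with kernel $\kappa_K$.

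The gate attaches an almost fair bit $b$ to each unit, and the next sum takes a vote among many such bits. Votes are sensitive to rare flips. We will show that each round multiplies a small disagreement between two networks by at least $d$, using a constant number of layers.

## 4 Main results

Section 4.1 gives large families of nearly orthogonal networks. Section 4.2 gives matching covering bounds. Section 4.3 combines them.

### 4.1 Nearly orthogonal networks

**Definition 4.1.** A family of networks is *$\eta$-orthogonal* if every member has $\mathbb Ef^2=1$ and $\mathbb Ef^4\le5$, and distinct members obey
$$|\mathbb E[fg]|\le\eta,\qquad|\mathbb E[\operatorname{sgn}f\operatorname{sgn}g]|\le\eta .$$

**Theorem 4.2 (ReLU).** For each $\eta\in(0,1)$ there are $c,C>0$ with the following property. If all kernels have length $d\ge2$ and $D\ge C$, there is an $\eta$-orthogonal family of $M$ ReLU networks with $2$-diffused kernels, where
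$$\log M\ge c\,W\min\{\log p,\ e^{cD}\}.$$

The minimum equals $\log p$ unless $d$ is doubly exponential in $D$. In particular this covers the regime $d\asymp D^2$ of [1]. Gates rely on the exact zeros of ReLU. Without them, each layer still gains a constant factor.

**Theorem 4.3 (General activations).** For each admissible $\phi$ and $\eta\in(0,1)$ there are $c,C>0$ with the following property. If all kernels have length $d\ge C$ and $D\ge C$, there is an $\eta$-orthogonal family of at least $e^{cWD}$ networks with $2$-diffused kernels.

### 4.2 Covering all networks

**Definition 4.4.** $N(\epsilon)$ is the least number of parts in a partition of $\mathcal F$ such that any two networks in the same part are within $\epsilon$ in both losses.

**Theorem 4.5.** Let the kernel lengths be arbitrary and $0<\epsilon<1/2$. With an absolute constant $C$:

(a) for ReLU, $\log N(\epsilon)\le CW\log(p/\epsilon)$;

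(b) for leaky ReLU, $\log N(\epsilon)\le CW\big(D\log(2/\beta)+\log(1/\epsilon)\big)$.

The product $\prod_\ell|k^{(\ell)}|$, which scales the bounds of [1], does not appear. For ReLU it is unbounded on $\mathcal F$, as gates show, so a Lipschitz covering argument cannot give (a). We work with the logarithms of the kernel path gains of [1] instead.

### 4.3 Sample complexity

**Theorem 4.6 (Main theorem).** Let all kernels have length $d\ge2$.

(a) For ReLU, if $D\ge C\log\log p$ and $1/p\le\epsilon\le1/3000$, then, with absolute constants,
$$n_{\rm noisy}(\epsilon)\asymp\frac{W\log p}{\epsilon}=\frac{dD^2\log d}{\epsilon}.$$

(b) For leaky ReLU, if $d,D\ge C$ and $2^{-D}\le\epsilon\le1/3000$, then
$$n_{\rm noisy}(\epsilon)\asymp\frac{WD}{\epsilon}=\frac{dD^2}{\epsilon}.$$
The lower bound holds for every admissible activation. The constants depend only on the activation.

(c) For each fixed $\epsilon\in(0,1/2)$, $n_{\rm sign}(\epsilon)$ is of order $W\log p$ for ReLU and of order $WD$ for leaky ReLU, under the same conditions on $d$ and $D$. All constants may now also depend on $\epsilon$.

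Every lower bound remains true if the kernels are known to be $2$-diffused.

By (c), even $51\%$ accuracy needs the full number of samples. Weak noise helps little. Suppose $\mathbb Ef^2=1$ and the noise has variance $\sigma^2$. The proof shows that, in the setting of (a), a predictor with any fixed positive correlation with $f$ needs
$$n\gtrsim \frac{W\log p}{\log(1+\sigma^{-2})}.\tag{4.1}$$
So $O(W)$ samples can suffice only if $\sigma\le p^{-c}$.

## 5 Related work

**Learning CNNs from Gaussian inputs:** The closest work is [1], which supplies the model, diffuseness and path gains. Du et al. [2] prove minimax bounds for linear CNNs with at most two layers, and Cao and Gu [3] treat one nonlinear hidden layer. These results agree with the parameter count up to logarithms. We know of no earlier lower bound that is quadratic in depth for the model of [1].

**Capacity bounds:** The covering bounds in [4, 5] depend on the norms of the weights. The norm-free VC bound of Bartlett et al. [6], applied with shared weights, is $O(WD\log p)$ here. Theorem 4.5(a) is smaller by a factor $D$. For fully connected networks, lower bounds of the form "weights times depth" are known through bit extraction [6, 7]. That technique uses designed inputs or units with different roles. In our setting the inputs are Gaussian and all units of a layer are identically distributed.

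**Sensitivity of deep compositions:** The expansion of small distances by a Gaussian correlation map is familiar from wide random networks [8, 9]. It is the idea behind Theorem 4.3, where we need it at exponentially small distances and constant width. The noise sensitivity of iterated votes goes back to [10, 11], and Li and Mossel [12] treat general hierarchical functions. Our Fourier step is standard in that literature. These works compare one function at two inputs, whereas we compare two networks at one input.

## 6 Conclusion

With Gaussian inputs, a deep non-overlapping CNN costs order $\log p$ samples per weight for ReLU and order $D$ for leaky ReLU. Diffused kernels do not lower this cost, and smooth activations still need $\Omega(D)$ samples per weight. A further hypothesis, such as the gain condition of [1], is therefore necessary for any noise-tolerant guarantee near the parameter count.

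The results have three limits. The estimators are not claimed to be efficient. The lower bounds do not cover exact real labels. For ReLU with $D\ll\log\log p$, the bounds $We^{cD}$ and $W\log p$ do not match.

## 7 Proofs

Constants $c,C$ may change from line to line. A prime marks the corresponding quantity in a second network.

### 7.1 Useful lemmas

We use three elementary inequalities.

- **(E1)** $\|\operatorname{std}X-\operatorname{std}Y\|_2\le2\|X-Y\|_2/\operatorname{sd}Y$.
- **(E2)** If $Y$ has density at most $\Lambda$, then $\mathbb P(\mathbf 1\{X>t\}\ne\mathbf 1\{Y>t\})\le(1+2\Lambda)\|X-Y\|_2^{2/3}$. To see this, split on whether $|X-Y|$ exceeds $\|X-Y\|_2^{2/3}$.
- **(E3)** For independent centered $Y_i$, $\|\sum Y_i\|_4^4\le3\|\sum Y_i\|_2^4+\sum\mathbb EY_i^4$.

We also use the following known results.

**Lemma 7.1 (Gaussian correlation).** Let $Z,Z'$ be jointly Gaussian standard vectors with $\mathbb EZZ'^T=\varrho I$.

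(i) (Hermite expansion.) For nonconstant $g\in L^2$, $\operatorname{corr}(g(Z),g(Z'))=\sum_{i\ge1}c_i\varrho^i$, where $c_i\ge0$ and $\sum c_i=1$. Here $c_1$ is the fraction of the variance explained by the best affine approximation of $g$.

(ii) (Borell [13].) If $\varrho\ge0$ and $g$ is the indicator of a set of measure $1/2$, then $\mathbb P(g(Z)\ne g(Z'))\ge\frac1\pi\arccos\varrho\ge\frac1\pi\sqrt{2(1-\varrho)}$.

**Lemma 7.2 (Bonis [14, Theorem 1]).** Let $Y_i\in\mathbb R^2$ be i.i.d. and centered with identity covariance. The Wasserstein-2 distance between $m^{-1/2}\sum_{i\le m}Y_i$ and $\mathcal N(0,I_2)$ is at most $C(\mathbb E|Y_1|^4/m)^{1/2}$.

**Lemma 7.3 (Le Cam–Birgé; see [15]).** Suppose every distribution in a model is within Hellinger distance $\delta$ of one of $N$ given distributions. From $n$ samples one can select one of the $N$ whose expected squared Hellinger distance from the truth is at most $C(\delta^2+\log(2N)/n)$.

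**Lemma 7.4 (Fano).** Let the target be uniform on $M$ candidates and have mutual information $\mathcal I$ with the data. If each possible answer is correct for at most $J<M$ candidates, the probability of success is at most $(\mathcal I+\log2)/\log(M/J)$.

### 7.2 Nearly orthogonal ReLU networks (Proof of Theorem 4.2)

We use the notation of Section 3. Call $H\ge0$ *tame* if
$$0<\operatorname{sd}H\le9d^2\,\mathbb EH\quad\text{and}\quad\|\operatorname{std}H\|_4\le18d^2 .$$
Let $0<\zeta\le1/256$. Call a standardized pair $(S,S')$ *$\zeta$-regular* if both fourth moments are at most $4$ and it can be coupled to a centered Gaussian pair $(Z,Z')$ of the same covariance with
$$\|S-Z\|_2,\ \|S'-Z'\|_2\le\omega:=\big(\zeta/(100d^3)\big)^3 .$$
The next four lemmas are proved in Sections 7.2.1–7.2.4.

**Lemma 7.5 (Sums).** There is an absolute integer $C_0$ such that the following holds when $d^j\ge(d/\zeta)^{C_0}$. Let $H,H'$ be tame, with any joint law. Then the values $t,t'$ required for their sums of order $j$ exist. For any $t,t'\in[1,2]$, the pair $(S,S')$ is $\zeta$-regular, and its correlation is $\operatorname{corr}(H,H')$ times a number in $(0,1]$.

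**Lemma 7.6 (Gates).** Apply the gate to a $\zeta$-regular pair with correlation $\varrho\ge0$. Then $H,H'$ are tame, $\mathbb Eb,\mathbb Eb'\in[\frac13,\frac23]$, and
$$\mathbb P(b\ne b')\ge\frac{\sqrt{2(1-\varrho)}}{\pi}-2\zeta,\qquad\operatorname{corr}(H,H')\le\varrho-\frac{\varrho(1-\varrho)}{17}+\zeta .$$

**Lemma 7.7 (Bits).** Let $b,b'$ be bits with means in $[\frac13,\frac23]$ and correlation $1-\delta\ge0$. Let $A,A'\in L^2$ be nonzero, with $(A,A')$ independent of $(b,b')$. Then $\mathbb P(b\ne b')\le\delta$ and $\operatorname{corr}(Ab,A'b')\le1-\delta/3$.

A *round* is a sum of order $j$ followed by a gate.

**Lemma 7.8 (Amplification).** Let $(H,H')$ be as in Lemma 7.6, with $\operatorname{corr}(b,b')=1-\delta\ge0$, and let $j$ be as in Lemma 7.5. The bits $b^+,b'^+$ produced by one more round obey
$$\mathbb P(b^+\ne b'^+)\ge\min\big\{\sqrt\delta/8,\ \delta/(128\zeta)\big\}.$$

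To prove the theorem, set $\zeta=\eta/(10^5d)$. Fix $j$, depending only on $\eta$, such that $d^j\ge(d/\zeta)^{C_0}$ for all $d\ge2$. Let $r$ be a large integer, chosen below, and put
$$u=\min\{r\log d,\ 2^r\},\qquad\alpha=e^{-u}\ge d^{-r}.$$

*Step 1: the free kernels.* Take a maximal $\alpha\sqrt q$-separated set of points $y\in[-\frac12,\frac12]^q$. A ball of radius $\alpha\sqrt q$ has volume at most $(5\alpha)^q$, so there are at least $(5\alpha)^{-q}$ points. Let $\mathcal V$ consist of the kernels $v=\mathbf 1_d+(y,-y)$, padding $(y,-y)$ with a zero if $d$ is odd.

These kernels are positive and $\frac32$-diffused, and $|v|^2\le5d/4$. They lie in a hyperplane at distance $\sqrt d$ from the origin. Computing the area spanned by two of them gives
$$\sin\angle(v,v')\ge\frac{\sqrt d\,|v-v'|}{|v||v'|}\ge\frac\alpha2 .$$

The first kernel of each network is $\mathbf 1_d/\sqrt d$. The next $r$ kernels are an arbitrary tuple from $\mathcal V^r$, and these tuples index the family. The output of a unit is then $H=\langle v_1\otimes\dots\otimes v_r,Z_+\rangle$ for a standard Gaussian vector $Z$. Each entry of $Z_+$ has mean above $0.39$, standard deviation below $0.59$ and kurtosis below $6$. So $H$ is tame, by positivity of the weights and (E3). For distinct tuples,
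$$0\le\operatorname{corr}(H,H')=\prod_\ell\cos\angle(v_\ell,v_\ell')\le1-\alpha^2/8 .$$

*Step 2: the remaining layers.* Apply a sum of order $j_0\ge j+C_0r$ and a gate, then $3r$ rounds. Finish with a sum of order $j$ with $t=1$, whose pre-activation $S$ is the output. The depth is
$$1+r+(j_0+2)+3r(j+2)+(j+1).$$
We can therefore take $r=\lfloor cD\rfloor$ with $c=c(\eta)$, and choose $j_0$ to make the depth exactly $D$.

Fix two networks of the family. Their kernels have the same signs. Each of the variables $S,b,H$ is thus monotone in every input coordinate, in the same direction for both networks. By Harris's inequality [16], such functions of independent variables have nonnegative correlation. By induction, Lemmas 7.5–7.8 apply at every stage.

*Step 3: amplification.* Let $1-\delta_i$ and $\varrho_i$ be the correlations of $(b,b')$ and $(H,H')$ after $i$ rounds. The sum of order $j_0$ yields a $\zeta d^{-r}$-regular pair, and $\zeta d^{-r}\le\alpha/100$. Lemmas 7.6 and 7.7 give
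$$\delta_0\ge\frac{\alpha}{2\pi}-\frac\alpha{50}\ge\frac\alpha{64}.$$
Lemmas 7.7 and 7.8 give $\delta_{i+1}\ge\min\{\sqrt{\delta_i}/8,\ d\,\delta_i\}$. Hence $\delta_i\ge e^{-u_i}/64$, where
$$u_0=u,\qquad u_{i+1}=\max\{u_i/2,\ u_i-\log d\}.$$
This sequence drops by $\log d$ until it is at most $2\log d$, which takes at most $r$ steps. Afterwards it halves. So $u_{2r}\le2^{-r}u\le1$ and $\delta_{2r}\ge1/175$. By Lemma 7.7, $\varrho_{2r}\le1-1/525$.

*Step 4: decorrelation.* While $\varrho_i\le1-1/525$, Lemmas 7.5 and 7.6 give
$$\varrho_{i+1}\le(1-10^{-4})\varrho_i+\zeta .$$
Since $10^4\zeta\le\eta/20$, the condition persists, and $\varrho_{3r}\le\eta/2$ when $r$ is large in terms of $\eta$. The two outputs thus form a $\zeta$-regular pair with correlation $\varrho\in[0,\eta/2]$. By (E2),
$$|\mathbb E[\operatorname{sgn}S\operatorname{sgn}S']|\le\tfrac2\pi\arcsin\varrho+4\zeta<\eta .$$

*Step 5: finite gates.* Replace each gate by a ReLU layer with kernel $\kappa_K$. For each fixed $x$, induction over the layers shows that the output is unchanged for all large $K$. Such a layer outputs a number between $0$ and $A$, so the network is bounded by a multiple of $|x|$ that does not depend on $K$. By dominated convergence, all the expectations in Definition 4.1 converge. The family is finite, so one large $K$ and a rescaling of the last kernels make it $\eta$-orthogonal. Finally,
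$$\log M\ge qr(u-\log5)\ge cW\min\{\log p,e^{cD}\}.\qquad\blacksquare$$

#### 7.2.1 Proof of Lemma 7.5

We have
$$\mathbb P(Z>\tau)=1-2^{-1/q}\ge1/(2q)\ge1/d,\tag{7.1}$$
so $\tau\le d$ by Chebyshev's inequality. The ratio
$$\frac{\mathbb ET}{\operatorname{sd}T}=-\sqrt m\,\frac{t-1}{\sqrt{1+t^2}}\,\frac{\mathbb EH}{\operatorname{sd}H}$$
vanishes at $t=1$ and is at most $-\sqrt m/(21d^2)\le-d$ at $t=2$. So the required $t$ exists. The correlation is multiplied by $(1+tt')/\sqrt{(1+t^2)(1+t'^2)}\in(0,1]$.

The variable $X=\operatorname{std}(H-t\tilde H)$ has $\|X\|_4\le26d^2$. So $\mathbb ES^4\le3+(26d^2)^4/m\le4$ by (E3). Let $\Sigma$ be the covariance of $(X,X')$, let $s=\omega/10$, and let $G\sim\mathcal N(0,I_2)$ be independent. Apply Lemma 7.2 to
$$Y=(\Sigma+s^2I)^{-1/2}\big((X,X')+sG\big),\qquad\mathbb E|Y|^4\le Cd^8/s^4 .$$
Multiply back by $(\Sigma+s^2I)^{1/2}$, which has norm at most $2$, and remove the added Gaussian from both sides. The Wasserstein distance from $(S,S')$ to $\mathcal N(0,\Sigma)$ is then at most $2\sqrt2\,s+Cd^4/(s^2\sqrt m)$. This is at most $\omega$ when $C_0$ is large. $\blacksquare$

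#### 7.2.2 Proof of Lemma 7.6

Let $A^*,b^*,H^*$ be computed from the coupled Gaussian copies. Then $\mathbb Eb^*=1/2$, and (E2) gives $\mathbb P(b\ne b^*)\le d\,\omega^{2/3}\le\zeta$. This proves the claim on the means. With Lemma 7.1(ii), it also proves the bound on $\mathbb P(b\ne b')$.

Since $A^*$ is independent of $(b,b^*)$,
$$\|H-H^*\|_2\le\|A-A^*\|_2+\|A^*\|_2\,\mathbb P(b\ne b^*)^{1/2}\le q\omega+q\sqrt d\,\omega^{1/3}\le\frac{\zeta}{100d}.$$
The Gaussian density is below $1$, so (7.1) gives $\mathbb E(Z-\tau)_+\ge\frac12\mathbb P(Z>\tau)^2\ge1/(8q^2)$. Hence $\mathbb EH^*\ge1/(8d)$. Also $\mathbb P(H^*\ne0)=1/4$, so $\operatorname{sd}H^*\ge\mathbb EH^*$ by Cauchy–Schwarz. It follows that $\mathbb EH$ and $\operatorname{sd}H$ are at least $1/(9d)$. Since $\|H\|_4\le\sqrt2\,q\le d$, the variable $H$ is tame.

By (E1), $\operatorname{corr}(H,H')$ is within $\zeta$ of its Gaussian counterpart. By Lemma 7.1(i), the latter is at most $\varrho-(1-c_1)\varrho(1-\varrho)$. Let $L$ be the best affine approximation of $H^*/\operatorname{sd}H^*$. It is Gaussian with variance $c_1$, so $|L|\ge\sqrt{c_1}/2$ with probability at least $1/2$. With probability at least $1/4$ we have $H^*=0$ as well. The squared approximation error $1-c_1$ is therefore at least $c_1/16$, which gives $1-c_1\ge1/17$. $\blacksquare$

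#### 7.2.3 Proof of Lemma 7.7

If $b\ne b'$, then $\operatorname{std}b$ and $\operatorname{std}b'$ have opposite signs and magnitudes at least $1/\sqrt2$. So $2\delta=\mathbb E(\operatorname{std}b-\operatorname{std}b')^2\ge2\,\mathbb P(b\ne b')$.

Put $s_1=\mathbb Eb\cdot\operatorname{sd}A$ and $s_2=\operatorname{sd}b\cdot\|A\|_2$. Then $\operatorname{Var}(Ab)=s_1^2+s_2^2$, and $s_2^2=(1-\mathbb Eb)\,\mathbb E(Ab)^2\ge\operatorname{Var}(Ab)/3$. Therefore
$$\begin{aligned}
\operatorname{Cov}(Ab,A'b')&=\mathbb Eb\,\mathbb Eb'\operatorname{Cov}(A,A')+\operatorname{Cov}(b,b')\,\mathbb E[AA']\\
&\le s_1s_1'+(1-\delta)s_2s_2'\le(1-\delta/3)\operatorname{sd}(Ab)\operatorname{sd}(A'b').\qquad\blacksquare
\end{aligned}$$

#### 7.2.4 Proof of Lemma 7.8

The bit $b^+$ is a function of independent copies $A_ib_i$ of $H$. Condition on all the magnitudes $A_i,A_i'$, which are independent of the bits. Expand
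$$b^+=\sum_IF_I\prod_{i\in I}\operatorname{std}b_i,\qquad b'^+=\sum_IF'_I\prod_{i\in I}\operatorname{std}b'_i .$$
Then
$$\mathbb P(b^+\ne b'^+)=\mathbb E\sum_I\Big(F_I^2+F_I'^2-2(1-\delta)^{|I|}F_IF_I'\Big)\ge\frac{\Psi_F(\delta)+\Psi_{F'}(\delta)}2,$$
where
$$\Psi_F(s)=2\,\mathbb E\sum_I\big(1-(1-s)^{|I|}\big)F_I^2 .$$
The function $\Psi_F$ is concave on $[0,1]$, vanishes at $0$, and involves only one network.

Let $b^s$ be obtained from $b$ by resampling it with probability $s$. The same expansion shows that $\Psi_F(s)$ is the probability that the new bits differ when a round is applied to $(Ab,Ab^s)$. Both entries of this pair are tame. Their correlation lies in $[0,1-s/3]$, by Lemma 7.7 and the covariance formula in its proof. Lemmas 7.5 and 7.6 give
$$\Psi_F(s)\ge\sqrt{2s/3}/\pi-2\zeta\ge\sqrt s/4-2\zeta .$$
For $s\ge s_0:=256\zeta^2$ this is at least $\sqrt s/8$. For $s\le s_0$, concavity gives $\Psi_F(s)\ge(s/s_0)\Psi_F(s_0)\ge s/(128\zeta)$. The same bounds hold for $\Psi_{F'}$. $\blacksquare$

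### 7.3 General activations (Proof of Theorem 4.3)

It suffices to build a $2\eta$-orthogonal family for $\eta\le1/2$. Call a standardized pair $(S,S')$ *$\omega$-good* if it is a sum of independent centered pairs $(Y_i,Y_i')$ with
$$\sum_i\mathbb E(aY_i+a'Y_i')^4\le\omega\,\|aS+a'S'\|_2^4\quad\text{for all }a,a'.$$
For $\omega\le1$, (E3) shows that every nonzero combination $aS+a'S'$ has kurtosis at most $4$.

**Lemma 7.9.** There are $\omega\in(0,1]$, $c>0$ and $B\ge3$, depending on $\phi$ and $\eta$, such that the following holds. Let $(S,S')$ be $\omega$-good with correlation $\varrho\ge-\eta$. Put $H=\operatorname{std}\phi(S)$, $H'=\operatorname{std}\phi(S')$ and $\tilde\varrho=\mathbb E[HH']$.

(i) If $\varrho\ge\eta$, then $\tilde\varrho\ge-\eta$ and $1-\tilde\varrho\ge(1+c)(1-\varrho)$.

(ii) If $|\varrho|\le\eta$, then $|\tilde\varrho|\le\eta$ and $|\mathbb E[\operatorname{sgn}S\operatorname{sgn}S']|\le2\eta$.

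(iii) $\|aH+a'H'\|_4^4\le B\,\|aH+a'H'\|_2^4$ for all $a,a'$.

In this section let $q=\lfloor d/4\rfloor$. By the Gilbert–Varshamov bound, there is a set $\mathcal Z\subset\{\pm1\}^q$ of size at least $e^{q/8}$ with pairwise Hamming distances at least $q/4$. For an integer $r$, consider the kernels
$$k=(\mathbf 1_q,-\mathbf 1_q,y,-y,0,\dots,0),\qquad y=\sum_{i=1}^r10^{-i}z_i,\quad z_i\in\mathcal Z .$$
They are $2$-diffused, sum to zero, and have positive inner products.

If two of them first differ at index $i$, then $\Delta=y'-y$ satisfies $|\Delta|\ge\frac79\,10^{-i}\sqrt q$ and $|\Delta|_\infty\le\frac{20}9\,10^{-i}\le3|\Delta|/\sqrt q$. For $w=ak+a'(k'-k)$, the first block gives $|a|\le|w|/\sqrt q$. The third block then gives $|a'||\Delta|\le2|w|$. Consequently
$$|w|_\infty\le7|w|/\sqrt q\ \text{ on }\operatorname{span}(k,k'),\qquad\sin\angle(k,k')\ge10^{-r-1}.\tag{7.2}$$
The second bound is the case $a'=1$. The first also holds when $k=k'$.

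Normalize these kernels to unit length. Choose them freely in the first $\lfloor D/2\rfloor$ layers, and use a fixed one afterwards. Divide each kernel by the standard deviation of its inputs. Since the kernels sum to zero, a layer maps the standardized pair $(H,H')$ to
$$(S,S')=\sum_i(k_iH_i,\,k_i'H_i'),\qquad\operatorname{corr}(S,S')=\langle k,k'\rangle\,\tilde\varrho .$$
The $i$th term of $aS+a'S'$ has variance $(ak_i+a'\tilde\varrho k_i')^2+a'^2(1-\tilde\varrho^2)k_i'^2$. By (7.2), this is at most a fraction $49/q$ of the total. So (iii) makes $(S,S')$ $(49B/q)$-good, and hence $\omega$-good for large $d$. The input pair $(x_1,x_1)$ satisfies (iii), so Lemma 7.9 applies at every layer.

At the first layer where two networks differ, $1-\varrho\ge10^{-2r-3}$. At each later layer this gap grows by a factor at least $1+c$, until $\varrho$ enters $[-\eta,\eta]$, where it stays. At least $D/2$ layers remain. So $|\varrho|\le\eta$ at the output if $r=\lfloor c'D\rfloor$ with $c'$ small and $D$ large. By (ii) the family is $2\eta$-orthogonal. Its size is at least $\exp(qr\lfloor D/2\rfloor/8)\ge e^{c''WD}$. $\blacksquare$

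#### 7.3.1 Proof of Lemma 7.9

Consider any sequence of $\omega$-good pairs with $\omega\to0$ and $\varrho\to\varrho_\infty\in[-\eta,1]$. By Lyapunov's central limit theorem, the pairs converge in law to a Gaussian pair. Bounded fourth moments give convergence of the second moments below. In particular $\operatorname{sd}\phi(S)\to\operatorname{sd}\phi(Z)>0$.

The sign correlation tends to $\frac2\pi\arcsin\varrho_\infty$, and $\tilde\varrho$ tends to $\Gamma(\varrho_\infty)$, where $\Gamma(\varrho)=\sum c_i\varrho^i$ as in Lemma 7.1(i). Since $\phi$ is not affine, $c_1<1$. So $|\Gamma(\varrho)|<|\varrho|$ for $0<|\varrho|<1$, and $\Gamma\ge0$ on $[0,1]$.

Now suppose $\varrho<1$ and $\varrho_\infty=1$. Write $S'=\varrho S+\theta V$ with $\theta=\sqrt{1-\varrho^2}$. Goodness covers all linear combinations, so $(S,V)$ converges in law to independent standard Gaussians $(Z_1,Z_2)$. The quotient $Q=(\phi(S')-\phi(S))/\theta$ is bounded by $|S|+|V|$. Jointly with $S$, it converges in law to $\dot\phi(Z_1)Z_2$, where $\dot\phi$ is the derivative. This limit is orthogonal to $1$ and to $\phi(Z_1)$. Therefore
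$$\frac{1-\tilde\varrho^2}{1-\varrho^2}=\frac{\min_{a,a'}\mathbb E\,(Q-a\phi(S)-a')^2}{\operatorname{Var}\phi(S')}\longrightarrow\frac{\mathbb E\dot\phi(Z)^2}{\operatorname{Var}\phi(Z)}=\sum_i i\,c_i>1 .$$
The ratio $(1-\tilde\varrho)/(1-\varrho)$ has the same limit. The case $\varrho=1$ of (i) is trivial. So no sequence with $\omega,c\to0$ can keep violating (i) or (ii), and compactness proves both.

For (iii), take $\omega$ small enough that $\operatorname{sd}\phi(S)$ and $\operatorname{sd}\phi(S')$ are bounded below. The Lipschitz property gives $\|H+H'\|_4\le C$ and $\|H-H'\|_4\le C\|S-S'\|_4\le C\sqrt{1-\varrho}$. By (i) and (ii), $\|H+H'\|_2\ge1$ and $1-\tilde\varrho\ge(1-\varrho)/3$. So both $H+H'$ and $H-H'$ have $L^4$ norm at most $C$ times their $L^2$ norm. They are orthogonal, and (iii) follows. $\blacksquare$

### 7.4 Covering ReLU networks (Proof of Theorem 4.5(a))

In this section signs take the three values $-1,0,1$, and $\odot$ is the entrywise product.

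**Lemma 7.10.** Let $G:\mathbb R^m\to\{0,1\}$ be monotone, in either direction, in each coordinate. Suppose $G(z)$ is determined by the signs of $\langle a,z\rangle$ for $a\in\{-1,0,1\}^m$. For $0<\delta<1/2$ put $h=1/\lceil m/\delta\rceil$ and $R=\lceil3m+\log(1/\delta)\rceil$. Suppose $\lambda,\lambda'\in\mathbb R^m$ give the same sign to each of the functions
$$\lambda_i-\lambda_j-t,\qquad i,j\le m,\quad t\in h\mathbb Z\cap[-mR,mR].\tag{7.3}$$
Then $\mathbb P\big(G(e^\lambda\odot x)\ne G(e^{\lambda'}\odot x)\big)\le\delta$ for $x\sim\mathcal N(0,I_m)$.

Write the vector of all weights as $\varsigma\odot e^\theta$, with $\varsigma\in\{-1,0,1\}^W$ and $\theta\in\mathbb R^W$. Let $F_\varsigma$ be the network with weights $\varsigma$. Let $\lambda_i$ be the sum of the entries of $\theta$ along the path from input $i$ to the output. By positive homogeneity,
$$f(x)=F_\varsigma(e^\lambda\odot x).$$
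Add a Gaussian coordinate $x_0$ with $\lambda_0=\log s$, where $s=2/\sqrt\epsilon$. Set $m=p+1$ and $\delta=\epsilon/(10s)$.

Both $\mathbf 1\{F_\varsigma(z)>0\}$ and $\mathbf 1\{F_\varsigma(z)+z_0>0\}$ satisfy the hypotheses of the lemma. They are monotone in each coordinate because each input has a single path to the output. By induction over the layers, each unit equals some $\langle a,z\rangle$ with $a\in\{-1,0,1\}^m$, where $a$ is determined by the signs of such forms.

There are $J\le(p/\epsilon)^C$ functions in (7.3), and they are affine in $\theta$. They therefore have at most $\sum_{i\le W}2^i\binom Ji\le(2J+1)^W$ sign patterns. Partition $\mathcal F$ according to $\varsigma$ and this pattern. This gives at most $(p/\epsilon)^{CW}$ parts.

For $f,g$ in one part, the lemma gives $\mathcal L_{\rm sign}(f,g)\le\delta$. After integrating out $x_0$, it also gives $\mathbb E|\Phi(f/s)-\Phi(g/s)|\le\delta$. Where $|f|,|g|\le s$ we have $|f-g|\le5s\,|\Phi(f/s)-\Phi(g/s)|$. By Chebyshev's inequality,
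$$\mathcal L_{\rm noisy}(f,g)\le5s\delta+2/s^2=\epsilon .\qquad\blacksquare$$

#### 7.4.1 Proof of Lemma 7.10

Sort the $\lambda_i$ and cut the list into groups at every gap larger than $R$. Choose an index $i_0$ in each group, and put $\lambda_i''=\lambda'_{i_0}+\lambda_i-\lambda_{i_0}$ on that group. A group has diameter less than $mR$, so (7.3) gives $|\lambda''_i-\lambda'_i|\le h$. It also shows that the groups have the same order in $\lambda'$, with gaps above $R$. In $\lambda''$ the gaps therefore exceed $R-1$.

Pass from $\lambda'$ to $\lambda''$ one coordinate at a time. With the other coordinates fixed, $G$ is a threshold function of $z_i$. It changes only if $x_i$ lies in an interval whose endpoints have ratio at most $e^h$. This has probability at most $h\sup_t|t|\Phi'(t)\le h/4$. The total over all coordinates is at most $\delta/4$.

Now compare $\lambda$ with $\lambda''$. Fix $a\ne0$ and take the highest group that meets its support. For either vector, the corresponding form $\langle a,z\rangle$ is a positive multiple of $U+V$. Here $U\sim\mathcal N(0,1)$ is the normalized contribution of that group, and it is the same for both vectors. The remainder $V$ is an independent centered Gaussian with $\operatorname{sd}V\le\sqrt m\,e^{1-R}$. It changes the sign of $U$ with probability $\frac1\pi\arctan(\operatorname{sd}V)$. By a union bound, all the signs agree for $\lambda$ and $\lambda''$ except with probability
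$$\tfrac2\pi\,3^m\sqrt m\,e^{1-R}\le\delta/2 .\qquad\blacksquare$$

### 7.5 Covering leaky ReLU networks (Proof of Theorem 4.5(b))

The zero function forms its own part, so assume all kernels are nonzero. Let $\bar k_\ell=k^{(\ell)}/|k^{(\ell)}|$. Let $U_\ell$ be the standardized pre-activation of a unit in layer $\ell$, and let $m_\ell$ be the mean of that pre-activation divided by its standard deviation.

Put $\psi_m(z)=\phi(z+m)-\phi(m)$. By homogeneity, $U_{\ell+1}$ is the inner product of $\bar k_{\ell+1}$ with independent copies of $\operatorname{std}\psi_{m_\ell}(U_\ell)$. The slopes of $\phi$ lie in $[\beta,1]$, and hence so does $\operatorname{sd}\psi_{m_\ell}(U_\ell)$.

Let $\Lambda=\beta^{-D}$. By induction, $U_\ell$ is $\Lambda$-Lipschitz in $x$, and it increases at rate at least $1/\Lambda$ along the unit vector $\bar k_\ell\otimes\dots\otimes\bar k_1$. The Gaussian Poincaré inequality, applied to $U_\ell^2$, gives $\mathbb EU_\ell^4\le5\Lambda^2$. The rate of increase shows that $U_\ell$ has density at most $\Lambda$.

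Let $0<\delta<1$ and $L=3\Lambda/\delta$. Partition each unit sphere into at most $(5/\delta)^{d_\ell}$ cells of diameter at most $\delta$. Partition $\mathbb R$ into the two rays beyond $\pm L$ and $\lceil 2L/\delta\rceil$ intervals of length at most $\delta$. Group the networks by the cells of all $\bar k_\ell$ and $m_\ell$, and of $\mathbb Ef$ and $\operatorname{sd}f$.

If $m,m'$ share an interval, then $|\psi_m-\psi_{m'}|\le\delta$. If they share a ray, then $|\psi_m(z)-\psi_{m'}(z)|\le(|z|-L)_+\le z^2/L$. In both cases $\|\psi_m(U_\ell)-\psi_{m'}(U_\ell)\|_2\le\delta$. For two networks $f,g$ in one part, (E1) shows that $e_\ell=\|U_\ell-U'_\ell\|_2$ obeys
$$e_1\le\delta,\qquad e_{\ell+1}\le\delta+\tfrac2\beta(e_\ell+\delta).$$
Thus $e_D\le(5/\beta)^D\delta$ and $\|f-g\|_2\le2\delta+e_D$.

The sign of $f$ is that of $U_D+m_D$. If $m_D,m_D'$ share a ray, Chebyshev's inequality gives $\mathcal L_{\rm sign}(f,g)\le2/L^2$. Otherwise (E2) gives $\mathcal L_{\rm sign}(f,g)\le3\Lambda(e_D+\delta)^{2/3}$. Taking $\delta=(\epsilon(\beta/5)^D)^C$ makes both losses at most $\epsilon$. There are at most $1+(5/\delta)^W(2L/\delta+3)^{D+2}$ parts, which gives the stated bound. $\blacksquare$

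### 7.6 Sample complexity (Proof of Theorem 4.6)

*Upper bounds.* For sign labels, the squared Hellinger distance between the laws of $(x,y)$ under $f$ and $g$ equals $\mathcal L_{\rm sign}(f,g)$. For noisy labels it equals $1-\mathbb Ee^{-(f-g)^2/8}$, which lies between $\mathcal L_{\rm noisy}/9$ and $\mathcal L_{\rm noisy}$. By Lemma 7.3 and Markov's inequality, $C\epsilon^{-1}\log(2N(c\epsilon))$ samples suffice in both models. Theorem 4.5 gives the stated orders.

*Lower bounds.* Take the $\eta$-orthogonal family of size $M$ from Theorem 4.2 or 4.3. Under the hypotheses, $\log M\ge cW\log p$ or $\log M\ge cWD$, respectively.

For noisy labels take $\eta=1/2$, and multiply every network by $a=\sqrt{3000\epsilon}\le1$. For distinct members, $\mathbb E(f-g)^2\ge1$ and $\mathbb E(f-g)^4\le80$. The Paley–Zygmund inequality gives $\mathbb P((f-g)^2\ge\frac12)\ge1/320$. Therefore
$$\mathcal L_{\rm noisy}(af,ag)\ge a^2/640>4\epsilon .$$
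The square root of this loss is a metric, so an answer is correct for at most one candidate. Each sample carries information at most $\frac12\log(1+a^2)\le1500\epsilon$. Lemma 7.4 gives $n\ge c\,\epsilon^{-1}\log M$.

For sign labels put $\gamma=1-2\epsilon$ and $\eta=\gamma^2/2$. Suppose one classifier has error at most $\epsilon$ for $J$ members. Its inner product with the average of their sign functions is at least $\gamma$. That average has squared norm at most $1/J+\eta$, so $J\le2/\gamma^2$. Each sample carries information at most $\log2$, and Lemma 7.4 gives $n\ge c\log M$.

The same count applies to the networks themselves: a predictor of unit norm has inner product at least $\gamma$ with at most $2/\gamma^2$ of them. With noise variance $\sigma^2$, a sample carries information at most $\frac12\log(1+\sigma^{-2})$. This proves (4.1). $\blacksquare$
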